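# On the exact linearity of multipoint approximation for Coulomb Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $G\simeq\sum_j\alpha_jG_j$, multipoint perturbation theory approximates an eigenprojection of $H^0+G$ by the corresponding combination of eigenprojections of the $H^0+G_j$. The known error bound contains a remainder quadratic in the distances between the $G_j$. We ask whether this remainder is really present for a simple isolated eigenvalue of a many-electron molecule with point nuclei.

Consider a compact smooth family of geometries in which each nucleus is fixed or moves by an immersion, and one moving nucleus visits no point twice and no point visited by another nucleus. Generic paths are of this type. We prove that the error is then at most a constant times the form norm of $G-\sum_j\alpha_jG_j$, uniformly in the number of points, their positions and the weights. Conversely, for immersed families with positive electron density at the nuclei, the bound fails wherever a nucleus moves with a constant rank that is neither zero nor full. For such families it therefore always fails with four or more parameters. The main tool is a mixed regularity theorem for eigenfunctions with respect to the nuclear positions.

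## 1. Introduction

Electronic structure calculations solve one eigenvalue problem many times, once for each position of the nuclei, and earlier solutions are routinely recycled into a guess for the next one. Write $H(G)=H^0+G$, and let $P(G)$ be the density matrix, that is the spectral projection, of a simple eigenvalue. The simplest rule is

$$G\simeq\sum_{j=1}^n\alpha_jG_j\quad\Longrightarrow\quad P(G)\simeq\sum_{j=1}^n\alpha_jP(G_j).\tag{1}$$

Rules of this kind perform well in the experiments of Polack et al. [13, 14]. It is suggested in [13] that lifting the nuclear coordinates to a space of high dimension may make the relevant map nearly linear. Dusson, Garrigue and Stamm [3] introduced multipoint perturbation theory as a partial explanation of (1). Their estimate, recalled in (4), requires the $G_j$ to be close together and has a remainder quadratic in their distances. For general operators this is unavoidable, because $P$ is not affine.

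Molecular potentials, however, form a thin and non-convex set of operators. So we ask: *on which families of molecular geometries does (1) hold with no remainder at all?* In the norms of [3], we want

$$\Big\|P(G)-\sum_{j=1}^n\alpha_jP(G_j)\Big\|_e\le C\,\Big\|G-\sum_{j=1}^n\alpha_jG_j\Big\|_a\tag{2}$$

with one constant for all $n$, all potentials $G,G_1,\dots,G_n$ of the family, and all real weights. Equivalently, $P$ should coincide on the family with a bounded linear map.

For point nuclei and any number of electrons, the local criterion is that *each moving nucleus determines the geometry by itself*. Theorem 3.1 proves (2) under this condition and a non-crossing condition on one nucleus. If the electron density at that nucleus is positive, it also identifies the error up to constants. Theorem 3.3 proves that the criterion is necessary for families of constant ranks with positive density at the nuclei. The Coulomb singularity is essential, since (2) fails for a single Gaussian nucleus moving on a line.

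Recent error analyses for parametric eigenvalue problems, such as [5, 6, 15], rest on Taylor expansion or interpolation in the parameter. The external potential is used in [12] as the input for learning density matrices. We are not aware of an earlier estimate of the form (2).

The proof requires precise information on how the eigenfunction depends on the nuclei. Combes and Seiler [1] obtained two derivatives. Hunziker [7] showed that the dependence becomes analytic after a distortion of space which follows the nuclei; see also [10]. That does not suffice here, because the sum in (1) is formed without distortion. Theorem 3.4 shows that the scalar product of the undistorted eigenfunction with any $L^2$ function has four locally square-integrable derivatives in every nucleus simultaneously.

To prove it we combine Hunziker's distortion with a bootstrap in Fourier space. Mixed regularity and Fourier decay in the *electronic* variables are studied in [11, 16, 17], and our bootstrap is related in spirit to [17]. As a by-product we obtain the Kolmogorov width of the set of eigenfunctions in the energy norm, with a matching lower bound under the density condition. Widths of this kind were estimated in [2] for a one-dimensional, one-electron model.

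Section 2 fixes the setting and Section 3 states the main results. Section 4 derives explicit weights and rates. The proofs are collected in Section 5, and the Gaussian counterexample is in the Appendix.

## 2. Mathematical setting

### 2.1. Hamiltonians

We consider $N$ electrons and $M$ nuclei, with charges $Z_k>0$ and positions $R=(R_1,\dots,R_M)\in\mathbb R^{3M}$. The Hilbert space $\mathcal H\subset L^2(\mathbb R^{3N})$ consists of the functions antisymmetric in the first $N_\uparrow$ and in the last $N-N_\uparrow$ variables. Set

$$H^0=-\Delta+\sum_{i<i'}\frac1{|x_i-x_{i'}|},\qquad V_R(x)=-\sum_{k=1}^M\frac{Z_k}{|x-R_k|},\qquad G_R=\sum_{i=1}^NV_R(x_i).\tag{3}$$

The nuclear charge distribution is $\rho_R=\sum_kZ_k\delta_{R_k}=\Delta V_R/4\pi$. Sobolev spaces are written $\mathsf H^s$. We use $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\langle\nabla\rangle=(1-\Delta)^{1/2}$ and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$.

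### 2.2. Non-degeneracy and families of geometries

Fix the index of an eigenvalue $\lambda(R)$ of $H(G_R)$ on $\mathcal H$. Let $\Omega$ be the open set of configurations of distinct nuclei for which $\lambda(R)$ is simple and lies below the essential spectrum. Let $\psi_R$ be a real normalized eigenfunction, with its sign chosen locally continuously, and put $P_R=|\psi_R\rangle\langle\psi_R|$.

A *family* is a smooth map $p\mapsto R(p)$ from an open set $\mathcal U\subset\mathbb R^m$ to $\Omega$. Let $K\subset\mathcal U$ be compact.

**Assumption 2.1.**

1. Each map $R_k:\mathcal U\to\mathbb R^3$ is either constant or an immersion.
2. The map $R_1$ is an immersion, it is injective on $K$, and $R_1(K)\cap R_k(K)=\emptyset$ for $k\ge2$.

Generic curves in $\mathbb R^3$ are embedded and pairwise disjoint, so the assumption holds for a generic smooth path $[0,1]\to\Omega$, however long. It also holds for small translations of a molecular fragment, where $m=3$.

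Since $\psi_R\in\mathsf H^2$, it is continuous in each $x_i$ with values in $L^2(\mathbb R^{3N-3})$. The *density at nucleus $k$* is $\sum_i\|\psi_R|_{x_i=R_k}\|^2$. Our lower bounds assume that it is positive, and our upper bounds do not. Positivity is automatic for the ground state when $N=1$, or when $N=2$ and $N_\uparrow=1$, because that state is strictly positive.

### 2.3. Operator norms

As in [3], the energy norm and its counterpart for potentials are

$$\|\Gamma\|_e=\|(H^0+1)^{1/2}\Gamma(H^0+1)^{1/2}\|,\qquad\|G\|_a=\|(H^0+1)^{-1/2}G(H^0+1)^{-1/2}\|.$$

We also use the scale $\|\Gamma\|_{(s)}=\|\langle\nabla\rangle^{-s}\Gamma\langle\nabla\rangle^{-s}\|$. The case $s=0$ is the operator norm. By Hardy's inequality, $\|\cdot\|_{(-1)}$ is equivalent to $\|\cdot\|_e$.

### 2.4. The multipoint perturbation bound

Put $s_\alpha=\sum_j\alpha_j$ and

$$\delta_{\alpha,G}=\max_{i,j}|\alpha_i\alpha_j|^{1/2}\|G_i-G_j\|_a,\qquad\delta_\alpha=|1-s_\alpha|,\qquad\delta_W=\Big\|G-\sum_j\alpha_jG_j\Big\|_a.$$

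Suppose that these three numbers are small, and that the eigenvalue stays isolated in a fixed window at $G$ and on the convex hull of the $G_j$. The bound of order zero in [3] is then

$$\Big\|P(G)-s_\alpha^{-1}\sum_j\alpha_jP(G_j)\Big\|_e\le C\,\big(\delta_{\alpha,G}^2+\delta_\alpha+\delta_W\big),\tag{4}$$

where $C$ depends on the $G_j$ and on the size of the weights.

## 3. Main results

### 3.1. Exact linearity

**Theorem 3.1 (Linear bound).** *Suppose that Assumption 2.1 holds, and let $s\ge-2$. There is $C$ such that for all $n$, all $p,p_1,\dots,p_n\in K$ and all $\alpha\in\mathbb R^n$,*

$$\Big\|P_{R(p)}-\sum_{j=1}^n\alpha_jP_{R(p_j)}\Big\|_{(s)}\le C\,\Big\|\rho_{R(p)}-\sum_{j=1}^n\alpha_j\rho_{R(p_j)}\Big\|_{\mathsf H^{-s-4}(\mathbb R^3)}.\tag{5}$$

*Moreover, (2) holds for the potentials $G_{R(p)}$, $p\in K$. If the density at nucleus $1$ is positive for every $p\in K$, then the reverse of (5) holds as well, with another constant.*

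Compared with (4), only $\delta_W$ remains. Nothing has to be small, and no gap is needed on the convex hull. The constants depend on the molecule, the level, the family, $K$ and $s$.

**Remark 3.2 (The point is boundedness).** The potentials of the family are linearly independent, as one sees by applying $\Delta$. Hence some linear map sends each $G_{R(p)}$ to $P_{R(p)}$. The theorem says that this map is bounded. In the Gaussian example of the Appendix the linear map also exists, but it is unbounded.

### 3.2. Necessity

**Theorem 3.3 (Failure of the linear bound).** *Let $R:\mathcal U\to\Omega$ be an immersion such that each $R_k$ has constant rank $r_k$. Suppose that $0<r_k<m$ for some nucleus $k$ at which the density is positive throughout $\mathcal U$. Then (2) fails on every nonempty open subset of $\mathcal U$, even for weights with $\sum_j\alpha_j=1$.*

Consider an immersed family with positive density at all nuclei. If the ranks are constant, the two theorems show that **(2) holds near a given point if and only if every $r_k$ equals $0$ or $m$.** In general the ranks are locally constant on a dense open set, and they are at most $3$. So (2) fails on every open set when $m\ge4$.

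### 3.3. Regularity in the nuclear positions

For a function $\Phi$ on $\mathbb R^{3M}$, write $q=(q_1,\dots,q_M)$ and define

$$\|\Phi\|_{\mathcal X^s}^2=\int\langle q\rangle^{2s}\prod_{k=1}^M\langle q_k\rangle^{8}\,|\hat\Phi(q)|^2\,dq .$$

**Theorem 3.4 (Mixed regularity).** *Every point of $\Omega$ has a neighborhood $B$ such that, for all $\chi\in C_c^\infty(B)$ and $s\ge-2$, there is $C$ with*

$$\big\|R\mapsto\chi(R)\langle f,\psi_R\rangle\big\|_{\mathcal X^s}\le C\,\|f\|_{\mathsf H^s(\mathbb R^{3N})}\qquad\text{for all }f\in\mathsf H^s.\tag{6}$$

This gives a substitute for linearity when the nuclei move independently.

**Corollary 3.5 (Multilinearity).** *For every compact $Q\subset\Omega$ there is an $M$-linear map $\Lambda$ on $\mathsf H^{-3}(\mathbb R^3)$, with $\|\Lambda(\nu_1,\dots,\nu_M)\|_e\le C\prod_k\|\nu_k\|_{\mathsf H^{-3}}$, such that $P_R=\Lambda(\delta_{R_1},\dots,\delta_{R_M})$ for all $R\in Q$.*

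## 4. Explicit weights and convergence rates

Several choices of $\alpha$ are compared numerically in [3]. The two-sided estimate singles out one that is optimal up to a constant and uses only the nuclear charges and positions. Define

$$\kappa(p,p')=\sum_{k,l=1}^MZ_kZ_l\,\big(1+|R_k(p)-R_l(p')|\big)\,e^{-|R_k(p)-R_l(p')|}.$$

**Corollary 4.1 (Quasi-optimal weights).** *Suppose that Assumption 2.1 holds and that the density at nucleus $1$ is positive on $K$. Let $p,p_1,\dots,p_n\in K$, and let $\alpha$ solve*

$$\sum_{j=1}^n\kappa(p_i,p_j)\,\alpha_j=\kappa(p_i,p),\qquad1\le i\le n.\tag{7}$$

*Then, with $C$ independent of $n$ and of the points,*

$$\Big\|P_{R(p)}-\sum_j\alpha_jP_{R(p_j)}\Big\|_e\le C\min_{\beta\in\mathbb R^n}\Big\|P_{R(p)}-\sum_j\beta_jP_{R(p_j)}\Big\|_e .$$

*If $K$ is an interval, $p_j=p-jh$ with $h>0$, and $n\ge2$, then the minimum lies between $ch^{3/2}$ and $Ch^{3/2}$, with $c,C>0$ independent of $n$, $p$ and $h$.*

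Thus, in the energy norm and in a fixed frame, using more than two past steps cannot improve the order of linear extrapolation.

**Corollary 4.2 (Kolmogorov width).** *For compact $Q\subset\Omega$ and $n\ge1$,*

$$d_n(Q):=\inf_{\dim\mathcal V\le n}\ \sup_{R\in Q}\ \operatorname{dist}_{\mathsf H^1}(\psi_R,\mathcal V)\le Cn^{-1/2}.$$

*If $Q$ has an interior point where the density at some nucleus is positive, then also $d_n(Q)\ge cn^{-1/2}$ with $c>0$.*

The constants depend on the molecule, but the exponent depends neither on $N$ nor on the number $3M$ of parameters.

## 5. Proofs

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for a two-sided bound. For a compactly supported measure $\mu$ on $\mathcal U$, put $P[\mu]=\int P_{R(p)}\,d\mu(p)$, and define $G[\mu]$, $V[\mu]$ and $\rho[\mu]$ likewise. The push-forward of $\mu$ by $R_k$ is $R_{k*}\mu$.

We will use twice the inequality

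$$\int_{\mathbb R^3}|\eta|^{-2}\langle\xi+\eta\rangle^{-t-3/2}\,d\eta\lesssim\langle\xi\rangle^{-t},\qquad0\le t\le2.\tag{8}$$

It suffices to check it for $|\xi|\ge1$. The region $|\xi+\eta|\le|\xi|/2$ contributes at most $C|\xi|^{-2}\langle\xi\rangle^{2-t}\int\langle\zeta\rangle^{-7/2}d\zeta$. On its complement, the integrand is at most $C\langle\xi\rangle^{-t}|\eta|^{-2}\langle\eta\rangle^{-3/2}$.

### 5.1. The distortion

We use a version of Hunziker's distortion [7] which forms a commutative group.

Map the open unit ball onto $\mathbb R^3$ by a radial diffeomorphism that is the identity for $|x|\le1/2$ and has modulus $e^{1/(1-|x|)}$ near the boundary. The pull-backs of the three coordinate vector fields commute and vanish to infinite order at the boundary. Extend them by zero.

Fix $R^0\in\Omega$. Choose $\varepsilon\in(0,1)$ so that the balls $B(R_k^0,4\varepsilon)$ have disjoint closures and the closure of $B=\{|R-R^0|<\varepsilon\}$ lies in $\Omega$. Placing a rescaled copy of the construction in each ball gives $3M$ commuting fields $\theta_j\in C_c^\infty(\mathbb R^3;\mathbb R^3)$. The three fields attached to nucleus $k$ equal the coordinate fields on $B(R_k^0,2\varepsilon)$.

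Let $F_R$ be the time-one flow of $\sum_j(R-R^0)_j\theta_j$. For $R\in B$ and $|y|<\varepsilon$ we have $F_R(R_k^0+y)=R_k+y$. Define

$$(U_R\Psi)(x_1,\dots,x_N)=\prod_i\big(\det F_R'(x_i)\big)^{1/2}\;\Psi(F_Rx_1,\dots,F_Rx_N).$$

Then $U_R=\exp\big(\sum_j(R-R^0)_jX_j\big)$, where the skew-symmetric operators

$$X_j=\sum_i\Big(\theta_j(x_i)\cdot\nabla_i+\tfrac12\operatorname{div}\theta_j(x_i)\Big)$$

commute and do not depend on $R$. The $U_R$ are unitary, preserve $\mathcal H$ and real functions, and are strongly continuous on $\mathsf H^2$.

**Lemma 5.1.** *The following hold on $B$, also if some charges are zero.*

1. *The map $R\mapsto U_RH^0U_R^{-1}$ is smooth with values in $\mathcal L(\mathsf H^2,L^2)$, and $L_\gamma:=U_R^{-1}\,\partial_R^\gamma(U_RH^0U_R^{-1})\,U_R$ does not depend on $R$.*
2. *The function $V_R\circ F_R-V_{R^0}$ is smooth in $(x,R)$, with bounded derivatives.*
3. *The map $R\mapsto\tilde\psi_R:=U_R\psi_R$ is smooth with values in $\mathsf H^2$.*

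*Proof.* The conjugated Laplacian is a second-order operator whose coefficients are smooth with bounded derivatives. Since $F_R$ is bi-Lipschitz and its $R$-derivatives are Lipschitz, we have $\big|\partial_R^\gamma|F_Rx-F_Ry|^{-1}\big|\lesssim|x-y|^{-1}$. Hardy's inequality gives the smoothness in 1, and the group law shows that $L_\gamma$ is constant.

In 2, the two terms belonging to nucleus $k$ cancel on $B(R_k^0,\varepsilon)$. Outside this ball both denominators are at least $\varepsilon$.

It follows that $U_RH(G_R)U_R^{-1}$ is smooth in $\mathcal L(\mathsf H^2,L^2)$. By Cauchy's formula its eigenprojection on $\mathcal H$ is smooth in $\mathcal L(L^2,\mathsf H^2)$, which gives 3. ∎

### 5.2. Proof of Theorem 3.4

In this subsection, hats denote Fourier transforms in $R$. Put $D_j=U_R^{-1}\partial_jU_R=\partial_j+X_j$ and $\psi_\beta=D^\beta\psi=U_R^{-1}\partial^\beta\tilde\psi$. Let $\mathcal S$ be the span of the functions $\chi\psi_\beta$ with $\chi\in C_c^\infty(B)$. It is stable under the $D_j$, and its elements are continuous with values in $\mathsf H^2$.

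**Step 1: two identities.** For $u\in\mathcal S$ we have $\partial_j^2u=D_j^2u-2X_jD_ju+X_j^2u$. Therefore

$$\langle q\rangle^2\|\hat u(q)\|_{L^2}\lesssim\sum_{|\gamma|\le2}\|\widehat{D^\gamma u}(q)\|_{\mathsf H^2}.\tag{9}$$

Differentiating the conjugated eigenvalue equation and using Lemma 5.1 gives

$$(H^0+1)\psi_\beta=-G_R\psi_\beta-\sum_{\gamma<\beta}\binom\beta\gamma L_{\beta-\gamma}\psi_\gamma+\sum_{\gamma\le\beta}A_{\beta\gamma}(R)\psi_\gamma,\tag{10}$$

where the $A_{\beta\gamma}$ are smooth with values in $\mathcal L(L^2)$. They collect $\lambda+1$, the derivatives of $\lambda$, and the derivatives of the function in Lemma 5.1(2).

**Step 2: weights.** For $\tau\in\frac12\mathbb N$ with $2\le\tau\le4M$, let

$$\omega_\tau(q)=\min\Big\{\prod_k\langle q_k\rangle^{-t_k}\ :\ t_k\in\tfrac12\mathbb N,\ \ 0\le t_k\le4,\ \ \sum_kt_k=\tau\Big\}.$$

Then $\omega_2\ge\langle q\rangle^{-2}$, $\omega_{4M}=\prod_k\langle q_k\rangle^{-4}$, and $\omega_\tau(q+q')\lesssim\langle q'\rangle^{4M}\omega_\tau(q)$. Write $\eta^{(k)}$ for $\eta\in\mathbb R^3$ placed in the $k$-th block. We claim that for $\tau<4M$ and every $k$,

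$$\omega_\tau(q)+\int|\eta|^{-2}\omega_\tau(q+\eta^{(k)})\,d\eta\lesssim\langle q\rangle^2\omega_{\tau+1/2}(q).\tag{11}$$

Let $(t_l)$ be admissible for $\tau+\frac12$. Subtract a total of $2$ from its entries, starting with the $k$-th, to obtain $t'$ with $0\le t_l'\le t_l$ and $t_k'\le2$. Adding $\frac32$ to $t_k'$ produces a tuple admissible for $\tau$. We use this tuple to bound $\omega_\tau$ and apply (8). The left side of (11) is then at most

$$C\prod_l\langle q_l\rangle^{-t_l'}\le C\langle q\rangle^2\prod_l\langle q_l\rangle^{-t_l}.$$

Minimizing over $(t_l)$ proves (11).

**Step 3: bootstrap.** We show by induction on $\tau$ that

$$\|\hat u(q)\|_{L^2}\le C_u\,\omega_\tau(q)\qquad\text{for all }u\in\mathcal S.\tag{12}$$

For $\tau=2$ this follows from (9). Assume it for some $\tau<4M$. We have

$$|x-R_k|^{-1}=\frac1{2\pi^2}\int e^{i\eta\cdot(x-R_k)}|\eta|^{-2}\,d\eta,$$

and multiplication by $e^{i\eta\cdot x_i}$ is unitary. Hence

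$$\|\widehat{G_Ru}(q)\|_{L^2}\le\frac N{2\pi^2}\sum_kZ_k\int|\eta|^{-2}\,\|\hat u(q+\eta^{(k)})\|_{L^2}\,d\eta .$$

To justify this, insert a factor $e^{-\delta|\eta|^2}$ and let $\delta\to0$. The resulting change of the potential tends to zero in $L^2(\mathbb R^3)$, hence in $\mathcal L(\mathsf H^2,L^2)$.

Multiply (10) by $\chi$ and take the Fourier transform. The terms containing $A_{\beta\gamma}$ become convolutions with rapidly decreasing functions, so they are $O(\omega_\tau)$. The operators $H^0$ and $L_\gamma$ commute with the Fourier transform, and $H^0+1$ is an isomorphism from $\mathsf H^2$ to $L^2$. By (11) and an induction on $|\beta|$,

$$\|\hat u(q)\|_{\mathsf H^2}\le C_u\langle q\rangle^2\omega_{\tau+1/2}(q)\qquad\text{for all }u\in\mathcal S.\tag{13}$$

Now (9) gives (12) at level $\tau+\frac12$. At the last step, (13) reads

$$\|\hat u(q)\|_{\mathsf H^2}\le C_u\,\omega(q),\qquad\omega(q):=\langle q\rangle^2\prod_k\langle q_k\rangle^{-4}.$$

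**Step 4: almost orthogonality.** Let $u\in\mathcal S$ and $v=(H^0+1)u$. By Lemma 5.1(1) and Leibniz's rule, $\|\widehat{D^\gamma v}(q)\|_{L^2}\lesssim\omega(q)$ for every $\gamma$. The operator $U_RU_{R'}^{-1}$ depends only on $R-R'$. So the derivative of $\langle v(R),v(R')\rangle$ under a simultaneous shift of the $j$-th coordinates of $R$ and $R'$ is

$$\langle D_jv(R),v(R')\rangle+\langle v(R),D_jv(R')\rangle .$$

Iterating this identity and taking Fourier transforms in $R$ and $R'$, we obtain for every $L$

$$|\langle\hat v(q),\hat v(q')\rangle|\le C_L\langle q-q'\rangle^{-L}\omega(q)\omega(q').$$

Schur's test gives $\|\int h\,\omega^{-1}\hat v\,dq\|_{L^2}\lesssim\|h\|_{L^2}$ for compactly supported scalar $h$. By duality,

$$\int\omega(q)^{-2}|\langle g,\hat v(q)\rangle|^2\,dq\lesssim\|g\|_{L^2}^2 .$$

Taking $g=(H^0+1)^{-1}f$ yields $\|\langle f,u\rangle\|_{\mathcal X^{-2}}\lesssim\|f\|_{\mathsf H^{-2}}$ for every $u\in\mathcal S$.

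**Step 5: other values of $s$.** We have $\partial_j\langle f,u\rangle=\langle X_jf,u\rangle+\langle f,D_ju\rangle$, and $X_j$ maps $\mathsf H^{s+1}$ to $\mathsf H^s$. So the estimate for $s$ and all $u\in\mathcal S$ implies the estimate for $s+1$. This proves (6) for integers $s\ge-2$, and interpolation gives the remaining values. ∎

### 5.3. The upper bounds in Theorem 3.1

Let $\mu$ be a finitely supported real measure on $K$. Put $t=s+4\ge2$, $\Sigma=R_1(K)$ and $\nu=R_{1*}\mu$.

**Step 1: the first nucleus as a coordinate.** An immersion of $\mathbb R^m$ into $\mathbb R^3$ extends locally to a diffeomorphism defined on an open subset of $\mathbb R^m\times\mathbb R^{3-m}$. Since $R_1$ is injective on the compact set $K$, each point of $\Sigma$ therefore has a neighborhood $O\subset\mathbb R^3$ and a smooth map $Y:O\to\Omega$ with these properties:

- $Y_1(y)=y$;
- each $Y_k$ is constant or a diffeomorphism onto its image;
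- $Y(R_1(p))=R(p)$ whenever $p\in K$ and $R_1(p)\in O$.

For $\zeta\in C_c^\infty(O)$, the map $h\mapsto\zeta\cdot(h\circ Y_k)$ is bounded on $\mathsf H^2(\mathbb R^3)$ and on $\mathsf H^t(\mathbb R^3)$. For constant $Y_k$ this is the Sobolev embedding. Duality and a partition of unity give $\|R_{k*}\mu\|_{\mathsf H^{-t}}\lesssim\|\nu\|_{\mathsf H^{-t}}$. Conversely, by Assumption 2.1(2), $Z_1\nu$ is the product of $\rho[\mu]$ with a fixed cutoff function. Thus

$$\|\rho[\mu]\|_{\mathsf H^{-t}}\asymp\|\nu\|_{\mathsf H^{-t}}.\tag{14}$$

**Step 2: restriction.** We claim that

$$\|\zeta\cdot(\Phi\circ Y)\|_{\mathsf H^t(\mathbb R^3)}\lesssim\|\Phi\|_{\mathcal X^s}.\tag{15}$$

Since $\prod_k\langle q_k\rangle\ge\langle q\rangle$, the space $\mathcal X^s$ embeds in the space $\mathcal Y$ with norm $\|\langle q\rangle^{t-2}\prod_k\langle q_k\rangle^2\,\hat\Phi\|_{L^2}$. This space is the intersection of the $M$ Hilbert tensor products having one factor $\mathsf H^t$ and all other factors $\mathsf H^2$. Hence the tensor product of the maps in Step 1, with cutoffs equal to $1$ on $\operatorname{supp}\zeta$, is bounded on $\mathcal Y$.

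It remains to see that restriction to the diagonal maps $\mathcal Y$ to $\mathsf H^t$. This follows from the Cauchy–Schwarz inequality, because

$$\int_{q_1+\dots+q_M=\xi}\langle q\rangle^{-2(t-2)}\prod_k\langle q_k\rangle^{-4}\lesssim\langle\xi\rangle^{-2(t-2)}\big(\langle\cdot\rangle^{-4}\big)^{*M}(\xi)\lesssim\langle\xi\rangle^{-2t}.$$

**Step 3: proof of (5).** Choose finitely many such $\zeta$, real and with small supports, whose squares sum to $1$ on $\Sigma$. Then

$$\langle f,P[\mu]g\rangle=\sum_\zeta\int\zeta(y)\langle f,\psi_{Y(y)}\rangle\cdot\zeta(y)\langle\psi_{Y(y)},g\rangle\,d\nu(y).$$

By (6) and (15), the two factors have $\mathsf H^t$ norms at most $C\|f\|_{\mathsf H^s}$ and $C\|g\|_{\mathsf H^s}$. The space $\mathsf H^t(\mathbb R^3)$ is an algebra because $t>3/2$. Hence $\|P[\mu]\|_{(s)}\lesssim\|\nu\|_{\mathsf H^{-t}}$, and (14) gives (5).

**Step 4: proof of (2).** Let $\zeta_0\in C_c^\infty(\mathbb R^3)$ equal $1$ near $\bigcup_kR_k(K)$. Poisson's equation gives $\|\rho[\mu]\|_{\mathsf H^{-3}}\lesssim\|\zeta_0V[\mu]\|_{\mathsf H^{-1}}$.

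Let $f\in C_c^\infty(\mathbb R^3)$, and let $\phi_2,\dots,\phi_N$ be disjointly supported translates of a normalized bump function. Evaluate $G[\mu]$ between the two determinantal states of $\mathcal H$ with orbitals $(f,\phi_2,\dots,\phi_N)$ and $(\zeta_0,\phi_2,\dots,\phi_N)$. When the bumps are sent to infinity, this matrix element tends to $\int\bar f\,V[\mu]\,\zeta_0$. The $\mathsf H^1$ norms of the two states stay below $C\|f\|_{\mathsf H^1}$ and $C$. So $\|\zeta_0V[\mu]\|_{\mathsf H^{-1}}\lesssim\|G[\mu]\|_a$, and (2) follows from (5) with $s=-1$. ∎

### 5.4. The cusp

All lower bounds come from a Fourier form of Kato's cusp condition [9]. Finer information for fixed nuclei is in [4]. We need uniformity in $R$, so we give a proof.

Write a point of $\mathbb R^{3N}$ as $(x,x')$ with $x\in\mathbb R^3$. For real $\vartheta\in C_c^\infty(\mathbb R^3)$ and $\phi\in C_c^\infty(\mathbb R^{3N-3})$, set

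$$(S\Psi)(x)=\vartheta(x)\int\phi(x')\Psi(x,x')\,dx' .$$

When $N=1$ the integral is omitted. The operator $S$ is bounded from $\mathsf H^t(\mathbb R^{3N})$ to $\mathsf H^t(\mathbb R^3)$ for every real $t$.

**Lemma 5.2.**

1. *Suppose that the density at nucleus $k$ is positive at $R^0$. After relabeling the electrons, there are $\phi$, a neighborhood $B'$ of $R^0$, and a smooth nowhere vanishing real function $b$ on $B'$ with the following property. For every $\vartheta$ supported close enough to $R_k^0$ and all $R\in B'$,*

$$\widehat{S\psi_R}(\xi)=e^{-i\xi\cdot R_k}\Big(\frac{\vartheta(R_k)\,b(R)}{\langle\xi\rangle^4}+\sigma(\xi,R)\Big),\qquad|\partial_R^\beta\sigma(\xi,R)|\le C_\beta\langle\xi\rangle^{-9/2}.\tag{16}$$

2. *For every $\phi$, the function $\int\phi(x')\psi_R(x,x')\,dx'$ is smooth in $(x,R)$ wherever $R\in\Omega$ and $x\notin\{R_1,\dots,R_M\}$.*

*Proof.* For 1, label the electrons so that $\psi_{R^0}(R_k^0,\cdot)\ne0$. Choose $\phi$ not orthogonal to this function, and supported where $x_2,\dots,x_N$ differ from each other and from the nuclei. Take $\varepsilon$ in Section 5.1 so small that $\operatorname{supp}\phi$ lies in the open set $O'$ where these electrons are distinct and outside all the closed balls of radius $4\varepsilon$.

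On $\mathcal O=\{|y|<\varepsilon\}\times O'\times B$ we have

$$\Psi(y,x',R):=\psi_R(R_k+y,x')=\tilde\psi_R(R_k^0+y,x').$$

This function satisfies $-\Delta_{y,x'}\Psi=Z_k|y|^{-1}\Psi+v\Psi$, with $v$ smooth on $\mathcal O$. For $h\in C_c^\infty(\mathcal O)$, put $w_h(y,R)=\int h\Psi\,dx'$. By Lemma 5.1, $w_h$ is smooth in $R$ with values in compactly supported $\mathsf H^2$ functions. Integration by parts gives

$$-\Delta_yw_h=Z_k|y|^{-1}w_h+w_{h'}-2\operatorname{div}_yw_{\nabla_yh},\qquad h'=\Delta_{y,x'}h+vh.$$

After a Fourier transform in $y$, this becomes

$$|\xi|^2\hat w_h=\frac{Z_k}{2\pi^2}\,|\cdot|^{-2}*\hat w_h+\hat w_{h'}-2i\xi\cdot\hat w_{\nabla_yh}.\tag{17}$$

The same equation holds for all $R$-derivatives. The bound $\partial_R^\beta\hat w_h=O(\langle\xi\rangle^{-t})$, for all $h$ and $\beta$, holds with $t=2$. By (8) and (17), it passes from $t$ to $t+\frac12$ as long as $t\le\frac72$. So it holds with $t=4$.

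Splitting the next integral at $|\eta|=|\xi|/2$, we obtain for $|\xi|\ge2$

$$\int\big(|\xi-\eta|^{-2}-|\xi|^{-2}\big)\,\hat w_h(\eta)\,d\eta=O(|\xi|^{-3}\log|\xi|).$$

Since $\int\hat w_h=(2\pi)^3w_h(0,R)$, equation (17) gives

$$\hat w_h=4\pi Z_k\,w_h(0,R)\langle\xi\rangle^{-4}+O(\langle\xi\rangle^{-9/2}),$$

and likewise for its $R$-derivatives. Take $h=\vartheta(R_k+y)\phi(x')$ times a cutoff in $R$. This proves (16) with $b(R)=4\pi Z_k\int\phi\,\psi_R(R_k,\cdot)$, which is nonzero near $R^0$.

For 2 we let the distortion follow an electron, an idea used in [8]. Near a point $(x^0,R^0)$, regard $x$ as an additional nucleus of charge zero. Let $U'_{R,x}$ be the corresponding distortion of the variables $x'$. Then

$$\int\phi\,\psi_R(x,\cdot)=\int(U'_{R,x}\phi)\ \tilde\psi_{R,x}(x^0,\cdot).$$

Both factors on the right are smooth in $(x,R)$ with values in $L^2$. ∎

We record how the remainder in (16) acts on distributions. Let $p\mapsto R(p)$ be smooth. Let $\sigma(\xi,p)$ be compactly supported in $p$, with all $p$-derivatives $O(\langle\xi\rangle^{-9/2})$. Define $E$ by

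$$\widehat{E\mu}(\xi)=\int e^{-i\xi\cdot R_k(p)}\sigma(\xi,p)\,d\mu(p).$$

Fourier inversion in $p$ and Minkowski's inequality give, for all real $t$ and $L$,

$$\|E\mu\|_{\mathsf H^{4-t}}\le C_L\int\langle z\rangle^{-L}\,\|R_{k*}(e^{iz\cdot p}\mu)\|_{\mathsf H^{-t-1/2}}\,dz .\tag{18}$$

When the parameter is $R_k$ itself, the right side is at most $C\|\mu\|_{\mathsf H^{-t-1/2}}$ for large $L$.

### 5.5. The lower bound in Theorem 3.1

Glue the maps $Y$ of Section 5.3 with a partition of unity. On a small neighborhood $O$ of $\Sigma$ we obtain a smooth map $Y:O\to\Omega$ with $Y_1(y)=y$, with $Y\circ R_1=R$ on $K$, and with $Y_k(O)\cap O=\emptyset$ for $k\ge2$.

For $f,g\in C_c^\infty$, the function $y\mapsto\langle f,P_{Y(y)}g\rangle$ is smooth by Theorem 3.4. So $\Gamma_\nu=\int P_{Y(y)}\,d\nu(y)$ is defined, as a form, for every distribution $\nu$ supported in $\Sigma$. By (14), we must show that $\|\nu\|_{\mathsf H^{-s-4}}\lesssim\|\Gamma_\nu\|_{(s)}$ for finitely supported real measures $\nu$.

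**Step 1: the estimate up to a compact term.** Fix $y_0\in\Sigma$. Apply Lemma 5.2(1) at $Y(y_0)$ with $k=1$, choosing $\vartheta(y_0)=1$ and $\operatorname{supp}\vartheta\subset Y^{-1}(B')$. Then (16) holds with $R=Y(y)$ locally uniformly on all of $O$. Indeed, for $y\notin\operatorname{supp}\vartheta$ the main term is zero and Lemma 5.2(2) applies.

Choose $g\in C_c^\infty$ not orthogonal to $\psi_{Y(y_0)}$, and put $b_g(y)=\vartheta(y)b(Y(y))\langle\psi_{Y(y)},g\rangle$. Then $b_g(y_0)\ne0$, and

$$S\Gamma_\nu g=\langle\nabla\rangle^{-4}(b_g\nu)+E\nu$$

with $E$ as in (18). For every real $t$ it follows that

$$\|b_g\nu\|_{\mathsf H^{-t}}\le\|S\Gamma_\nu g\|_{\mathsf H^{4-t}}+C\|\nu\|_{\mathsf H^{-t-1/2}}.\tag{19}$$

Finitely many of the sets $\{b_g\ne0\}$ cover $\Sigma$. Hence

$$\|\nu\|_{\mathsf H^{-s-4}}\lesssim\|\Gamma_\nu\|_{(s)}+\|\nu\|_{\mathsf H^{-s-9/2}}.\tag{20}$$

**Step 2: injectivity.** Suppose that $\nu$ is real and $\Gamma_\nu=0$. Repeated use of (19) shows that $\nu$ is a smooth function. Testing $\Gamma_\nu$ on both sides with $e^{i\xi\cdot x}\vartheta(x)\phi(x')$ gives

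$$\int|\widehat{S\psi_{Y(y)}}(\xi)|^2\,\nu(y)\,dy=0 .$$

Multiply by $|\xi|^8$ and let $\xi\to\infty$. By (16), $\int\vartheta^2(b\circ Y)^2\nu=0$. The support of $\vartheta$ can be taken arbitrarily small, so $\nu(y_0)=0$. Thus $\nu=0$.

**Step 3: conclusion.** If the lower bound failed, there would be $\nu_n$ with $\|\nu_n\|_{\mathsf H^{-s-4}}=1$ and $\|\Gamma_{\nu_n}\|_{(s)}\to0$. A subsequence converges weakly in $\mathsf H^{-s-4}$ and strongly in $\mathsf H^{-s-9/2}$. Its limit $\nu$ is real, is supported in $\Sigma$, and satisfies $\Gamma_\nu=0$. It is nonzero by (20), which contradicts Step 2. ∎

### 5.6. Proof of Theorem 3.3

Suppose that (2) holds on an open set for weights of sum $1$. By homogeneity, $\|P[\mu]\|_e\lesssim\|G[\mu]\|_a$ for finitely supported real measures of total mass zero. Since $P_R$ and $G_R$ are continuous in these norms, the inequality extends to compactly supported complex measures of mass zero. We construct measures that violate it. Put $r=r_k$.

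**Step 1: coordinates.** The condition $\ker dR_l\not\subset\ker dR_k$ is open. After passing to a smaller open set, each nucleus $l$ is therefore of one of the following types throughout:

- (a) $\ker dR_l=\ker dR_k$;
- (b) $\ker dR_l\subsetneq\ker dR_k$, so that $r_l\ge r+1$;
- (c) $\ker dR_l\not\subset\ker dR_k$.

Fix a point $p^0$ of this set. For each $l$ of type (c), choose a smooth vector field $\mathsf v_l$ near $p^0$ with $\mathsf v_lR_l=0$ and $\mathsf v_lR_k(p^0)\ne0$. For generic $\xi\in\mathbb R^3$, the function $\varphi=\xi\cdot R_k$ satisfies $d\varphi\ne0$ and $\mathsf v_l\varphi\ne0$ near $p^0$, for all these $l$.

By the constant rank theorem we may work in a small coordinate box, with $p=(p',p'')\in\mathbb R^r\times\mathbb R^{m-r}$. There $R_k$ is an embedding of the variable $p'$ alone, and $\varphi$ is the first coordinate. For $A\in C_c^\infty$ supported in the box and $\tau\to\infty$, set

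$$d\mu_\tau=e^{i\tau\varphi}\,\partial_mA\,dp=\partial_m(e^{i\tau\varphi}A)\,dp .$$

This measure has mass zero.

**Step 2: the potentials.** We claim that

$$\|G[\mu_\tau]\|_a\lesssim\tau^{-(5+2r)/3}.\tag{21}$$

Put $\nu_l=R_{l*}\mu_\tau$. It suffices to bound each $|x|^{-1}*\nu_l$ as a multiplier from $\mathsf H^1(\mathbb R^3)$ to $\mathsf H^{-1}(\mathbb R^3)$.

For type (a) we have $\partial_mR_l=0$, so $\nu_l=0$.

For type (c), integration by parts along $\mathsf v_l$ gives $|\int h\,d\nu_l|\le C_L\tau^{-L}\|h\|_\infty$ for every $L$. By Hardy's inequality the contribution is $O(\tau^{-L})$.

For type (b), non-stationary phase gives $\hat\nu_l(\eta)=O(\tau^{-L})$ for $|\eta|\le2c\tau$, with some $c>0$. So the low-frequency part of the potential is $O(\tau^{1-L})$ in $L^\infty$. Its Littlewood–Paley piece at a frequency $T\ge c\tau$ has the form $\operatorname{div}J_T$, where $J_T=\Theta(T\,\cdot)*\nu_l$ for a fixed Schwartz vector field $\Theta$.

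Because $R_l$ has constant rank, $|\nu_l|(B(x,\delta))\lesssim\delta^{r_l}$ uniformly in $\tau$. Hence $\|J_T\|_{L^1}\lesssim T^{-3}$ and $\|J_T\|_{L^\infty}\lesssim T^{-r_l}$, so that

$$\|J_T\|_{L^3}\lesssim T^{-1-2r_l/3}.$$

By the Hölder and Sobolev inequalities, the multiplier norm of $\operatorname{div}J_T$ is at most $C\|J_T\|_{L^3}$. Summing over dyadic $T$ and using $r_l\ge r+1$ proves (21).

**Step 3: choice of the amplitude.** Apply Lemma 5.2(1) at $R(p^0)$ with $\vartheta=1$ near $R_k(p^0)$. We take the box so small that $R(p)\in B'$ and $\vartheta(R_k(p))=1$ on it. For $g\in C_c^\infty$, let $b_g(p)=b(R(p))\langle\psi_{R(p)},g\rangle$.

There is $g$ with $\partial_mb_g\not\equiv0$. Otherwise $b(R(p))\psi_{R(p)}$ would not depend on the last coordinate. Since the family is immersed, two distinct nearby configurations $R$ and $R'$ would then share an eigenfunction $\psi$, and

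$$\big(G_R-G_{R'}-\lambda(R)+\lambda(R')\big)\psi=0 .$$

The factor in parentheses is real-analytic and not identically zero on a connected open set of full measure. It is thus nonzero almost everywhere, which forces $\psi=0$, a contradiction.

Fix such a $g$, and put $I_h(p')=\int h\,\partial_mA\,dp''$ for smooth $h$. We choose $A$ so that $I_{b_g}=-\int A\,\partial_mb_g\,dp''$ is not identically zero.

**Step 4: the density matrices.** The measure $R_{k*}(h\mu_\tau)$ lives on an $r$-dimensional submanifold, where it has density $e^{i\tau\varphi}I_h$. For $t\ge3$, the Sobolev trace and extension theorems give

$$\|R_{k*}(h\mu_\tau)\|_{\mathsf H^{-t}(\mathbb R^3)}\asymp\|e^{i\tau\varphi}I_h\|_{\mathsf H^{-t+(3-r)/2}(\mathbb R^r)}.$$

For $h=b_g$ and $t=3$, this is at least $c\tau^{-(3+r)/2}$. For $h=e^{iz\cdot p}$ and $t=\frac72$, it is at most $C\langle z\rangle^4\tau^{-(4+r)/2}$. By (16),

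$$SP[\mu_\tau]g=\langle\nabla\rangle^{-4}R_{k*}(b_g\mu_\tau)+E\mu_\tau .$$

Using (18) with $t=3$, we conclude that for large $\tau$

$$\|P[\mu_\tau]\|_e\gtrsim\|SP[\mu_\tau]g\|_{\mathsf H^1}\gtrsim\tau^{-(3+r)/2}.$$

This exceeds the right side of (21) by the unbounded factor $\tau^{(1+r)/6}$, which contradicts (2). ∎

### 5.7. Proofs of the corollaries

*Proof of Corollary 3.5.* Take finitely many real cutoffs $\chi$ as in Theorem 3.4 whose squares sum to $1$ on $Q$. The space $\mathcal X^{-1}$ embeds in the Hilbert tensor power $(\mathsf H^3)^{\otimes M}$. The latter is an algebra, because $\langle\cdot\rangle^{-6}*\langle\cdot\rangle^{-6}\lesssim\langle\cdot\rangle^{-6}$ on $\mathbb R^3$. So

$$\Phi_{f,g}(R)=\sum_\chi\chi(R)^2\langle f,P_Rg\rangle$$

has norm at most $C\|f\|_{\mathsf H^{-1}}\|g\|_{\mathsf H^{-1}}$ in that space. Define $\langle f,\Lambda(\nu_1,\dots,\nu_M)g\rangle$ as the pairing of $\nu_1\otimes\dots\otimes\nu_M$ with $\Phi_{f,g}$. ∎

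*Proof of Corollary 4.1.* The inverse Fourier transform of $\langle\xi\rangle^{-6}$ is $(1+|x|)e^{-|x|}/32\pi$. So (7) is the system of normal equations for minimizing the right side of (5) with $s=-1$. The two-sided estimate gives the first claim.

For the rate we use (14). The weights $(2,-1,0,\dots,0)$ give an error $O(h^{3/2})$, since $\mathsf H^3(\mathbb R^3)\subset C^{1,1/2}$. For the lower bound, note that $|R_1(p)-R_1(p_j)|\ge ch$ for all $j$. Test against a bump of height $1$ and radius $ch$ centered at $R_1(p)$, whose $\mathsf H^3$ norm is $O(h^{-3/2})$. ∎

*Proof of Corollary 4.2.* For the upper bound, a finite covering reduces the problem to approximating $u=\chi\psi$, with $\chi$ as in Theorem 3.4. Expand $u$ in a Fourier series in $R$, of period $2\pi$, and put $\varpi(q)=\langle q\rangle^{-1}\prod_k\langle q_k\rangle^4$.

Since $u$ has compact support, $\hat u$ is its own convolution with a Schwartz function. Hence (6) with $s=-1$ implies

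$$\sum_{q\in\mathbb Z^{3M}}\varpi(q)^2|\langle f,\hat u(q)\rangle|^2\lesssim\|f\|_{\mathsf H^{-1}}^2 .$$

Let $\mathcal V_T$ be the span of the $\hat u(q)$ with $\varpi(q)\le T$. By Cauchy–Schwarz,

$$\operatorname{dist}_{\mathsf H^1}(u(R),\mathcal V_T)^2\lesssim\sum_{\varpi(q)>T}\varpi(q)^{-2}.$$

If $q_1$ is the largest block, then $\varpi(q)\gtrsim\langle q_1\rangle^3\prod_{k\ge2}\langle q_k\rangle^4$. For fixed $q_2,\dots,q_M$, at most $CT\prod_{k\ge2}\langle q_k\rangle^{-4}$ such values of $q_1$ satisfy $\varpi(q)\le T$. This product is summable, so by symmetry $\#\{\varpi\le T\}\lesssim T$. Therefore $\dim\mathcal V_T\lesssim T$, and dyadic summation bounds the tail by $C/T$.

For the lower bound, let only the nucleus with positive density move, its position $y$ ranging over a small closed cube. By (16) and (18), measures $\nu$ on this cube satisfy

$$\|\nu\|_{\mathsf H^{-3}}\lesssim\Big\|\int\psi_y\,d\nu\Big\|_{\mathsf H^1}+\|\nu\|_{\mathsf H^{-7/2}}.$$

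By compactness of the embedding, the last term can be absorbed on a subspace of some finite codimension $n_0$.

Take $J=2(n+n_0)$ points $y_j$ in the cube with separation $h\gtrsim n^{-1/3}$. Testing against disjoint bumps gives $\|\sum_jc_j\delta_{y_j}\|_{\mathsf H^{-3}}\gtrsim h^{3/2}|c|$ for $c\in\mathbb C^J$. Let $\Pi$ be the $\mathsf H^1$-orthogonal projection onto a space of dimension at most $n$. There is a subspace of $\mathbb C^J$ of dimension at least $J/2$ on which the absorption applies and $\Pi\sum_jc_j\psi_{y_j}=0$. On it,

$$\Big\|\sum_jc_j(1-\Pi)\psi_{y_j}\Big\|_{\mathsf H^1}\gtrsim h^{3/2}|c| .$$

Computing the Hilbert–Schmidt norm of this map of $c$ gives $\sum_j\|(1-\Pi)\psi_{y_j}\|_{\mathsf H^1}^2\gtrsim Jh^3$. So one of the $\psi_{y_j}$ is at distance at least $cn^{-1/2}$ from the space. ∎

## 6. Conclusion

For a simple isolated level of a molecule with point nuclei, and on families satisfying Assumption 2.1, the density matrix is a bounded linear function of the potential. The rule (1) then needs no perturbative hypothesis. If the density at the first nucleus is positive, fitting the nuclear charge distribution gives weights that are optimal up to a constant. When the nuclei move independently and the density at the nuclei is positive, linearity fails, while multilinearity still holds.

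These results concern the exact Schrödinger operator in a fixed frame. The computations in [13, 14] use mean-field models, moving basis sets and other descriptors, and are not covered. We have also not estimated how the constants grow with the size of the molecule.

## 7. Appendix: a smeared nucleus

**Proposition 7.1.** *Let $N=M=1$, replace the Coulomb potential by $V(x)=-\operatorname{erf}(|x|)/|x|$, and put $G_p=V(\cdot-pe_1)$. For the ground state, (2) fails on every open interval of values of $p$.*

*Proof.* We have $\hat V(\xi)=-4\pi|\xi|^{-2}e^{-|\xi|^2/4}<0$. Replacing $\hat\psi$ by $|\hat\psi|$ does not raise the energy, so the ground state at $p=0$ can be taken with $\hat\psi\ge0$. The equation

$$(|\xi|^2-\lambda)\hat\psi=(2\pi)^{-3}|\hat V|*\hat\psi$$

then gives $\hat\psi>0$. Let $B_j=B(je_1,1)$ and $m_j=\int_{B_j}\hat\psi$. The same equation gives $m_{j+1}\ge c(j+2)^{-2}m_j$. Hence $m_j\ge e^{-Cj\log j}$ for $j\ge2$.

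Since $V(x)=-\frac2{\sqrt\pi}\int_0^1e^{-u^2|x|^2}du$, the map $p\mapsto G_p$ extends to an entire $L^\infty$-valued function with $\|G_p\|_\infty\le2e^{(\operatorname{Im}p)^2}$. Suppose that (2) holds on an interval. By the Hahn–Banach theorem, for $f,g\in L^2$ there is a functional $\ell$ on $L^\infty$, of norm at most $C\|f\|\|g\|$, such that $\langle f,P(G_p)g\rangle=\ell(G_p)$ on that interval.

Take for $\hat f$ and $\hat g$ the indicator functions of $B_j$ and $B_0$. Then

$$\langle f,P(G_p)g\rangle=(2\pi)^{-6}\int_{B_j}e^{-ip\xi_1}\hat\psi\,d\xi\int_{B_0}e^{ip\xi_1}\hat\psi\,d\xi .$$

The right side is entire in $p$, so it equals $\ell(G_p)$ everywhere. At $p=it$ with $t\ge0$, we obtain $e^{t(j-2)}m_jm_0\le Ce^{t^2}$. The choice $t=(j-2)/2$ gives $m_j\le Ce^{-(j-2)^2/4}$, which contradicts the lower bound on $m_j$. ∎

## References

[1] J.-M. Combes and R. Seiler, *Regularity and asymptotic properties of the discrete spectrum of electronic Hamiltonians*, Int. J. Quantum Chem. 14 (1978).

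[2] M. Dalery, G. Dusson, V. Ehrlacher and A. Lozinski, *Nonlinear reduced basis using mixture Wasserstein barycenters: application to an eigenvalue problem inspired from quantum chemistry*, arXiv:2307.15423.

[3] G. Dusson, L. Garrigue and B. Stamm, *A multipoint perturbation formula for eigenvalue problems*, arXiv:2305.08151.

[4] S. Fournais, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof and T. Østergaard Sørensen, *Analytic structure of many-body Coulombic wave functions*, Comm. Math. Phys. 289 (2009).

[5] L. Garrigue and B. Stamm, *On reduced basis methods for eigenvalue problems, and on its coupling with perturbation theory*, arXiv:2408.11924.

[6] F. Hrobat and Y. Nakatsukasa, *Solving a sequence of eigenvalue problems using snapshot and row subsampling*, arXiv:2610.19326.

[7] W. Hunziker, *Distortion analyticity and molecular resonance curves*, Ann. Inst. H. Poincaré Phys. Théor. 45 (1986).

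[8] T. Jecko, *A new proof of the analyticity of the electronic density of molecules*, Lett. Math. Phys. 93 (2010).

[9] T. Kato, *On the eigenfunctions of many-particle systems in quantum mechanics*, Comm. Pure Appl. Math. 10 (1957).

[10] M. Klein, A. Martinez, R. Seiler and X. P. Wang, *On the Born–Oppenheimer expansion for polyatomic molecules*, Comm. Math. Phys. 143 (1992).

[11] P. Ming and H. Yu, *Sharp mixed spectral Barron regularity of Coulombic many-electron wave functions*, arXiv:2609.00872.

[12] J. Nigam, T. Smidt and G. Dusson, *Machine learning of electronic structure and atomistic properties from the external potential*, arXiv:2602.15345.

[13] É. Polack, G. Dusson, B. Stamm and F. Lipparini, *Grassmann extrapolation of density matrices for Born–Oppenheimer molecular dynamics*, J. Chem. Theory Comput. 17 (2021), arXiv:2107.13218.

[14] É. Polack, A. Mikhalev, G. Dusson, B. Stamm and F. Lipparini, *An approximation strategy to compute accurate initial density matrices for repeated self-consistent field calculations at different geometries*, Mol. Phys. 118 (2020).

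[15] B. Stamm and Z. Zeng, *Model order reduction for parametric Hermitian eigenvalue problems: local high-order approximation with Taylor-reduced basis method*, arXiv:2603.14620.

[16] H. Yserentant, *On the regularity of the electronic Schrödinger equation in Hilbert spaces of mixed derivatives*, Numer. Math. 98 (2004).

[17] H. Yserentant, *The regularity of electronic wave functions in Barron spaces*, preprint (2025).
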